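# Online Platt Scaling without Calibeating: The Price of Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online Platt Scaling (OPS) competes with the best Platt map in log-loss, and it becomes adversarially calibrated once calibeating bins and overwrites its forecasts. We determine what is possible without that second step, for a forecaster that commits to a possibly random Platt map before each example. Suppose the best map in a fixed parameter ball improves on the base rate by at least $g$ per round. For small $g$ and long horizons, the largest improvement that a calibrated forecaster can guarantee is $\Theta(g^2)$. If smooth calibration error $\gamma\le\sqrt g$ is tolerated, it is $\Theta(g^2+(g\gamma)^{2/3})$. The same law holds for beta scaling, and for every logistic family with an intercept and finitely many bounded features, except fixed binnings, which lose nothing. The constants depend on the family and the ball. The lower bound uses i.i.d. data, while the matching forecasters face an adversary. Finally, as the calibration error vanishes, no improvement can be guaranteed by deterministic Platt scaling, or by randomized matrix scaling with three or more classes.

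## 1. Introduction

Post-hoc calibration passes the score $s=f(\mathbf x)$ of a trained classifier through a simple map, so that the output can be read as a probability. Platt scaling (Platt, 1999) uses the maps
$$s\mapsto\sigma(a\cdot\operatorname{logit}(s)+b),\qquad \sigma(v)=1/(1+e^{-v}).$$
Gupta and Ramdas (2023, henceforth GR) made this method online. Their OPS algorithm chooses $(a_t,b_t)$ from past data and has small log-loss regret on every sequence.

Small regret does not imply calibration, so GR add a second stage, calibeating (Kuleshov and Ermon, 2017; Foster and Hart, 2023). Their HOPS algorithm bins the OPS forecast and replaces it by the output of a randomized forecaster for that bin. The deployed map is then no longer a two-parameter monotone curve.

GR argue in their Section 2.4 that both binning and randomization are needed. Their case for binning rests on an impossibility result for a single fitted map (Gupta et al., 2020). An online forecaster, however, is judged on forecasts pooled over many maps. This suggests two questions.

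> (Q1) Can randomizing the Platt parameters alone give informative, adversarially calibrated forecasts?
>
> (Q2) If so, how much of the OPS log-loss guarantee survives?

We answer (Q1) positively, and we answer (Q2) up to constant factors.

### 1.1 Hedging over the parameters

The *gain* of a forecaster is its average log-loss improvement over the best constant forecast. Table 1 shows how much gain is compatible with calibration.

| Maps deployed | Randomized | Gain that can be guaranteed | Result |
|---|---|---|---|
| A fixed binning | yes | all of $g$ | Theorem 4.2 |
| Platt, beta, or any other family of Section 2.1 | yes | $\Theta(g^2)$ | Corollary 4.4 |
| Platt | no | $0$ | Theorem 5.1 |
| Matrix scaling, at least three classes | yes | $0$ | Theorem 5.2 |

*Table 1: Limiting guarantees under vanishing calibration error, when the best fixed map gains at least $g$ and $g$ is small.*

The lower bound shows that no rule for updating the parameters can match the combination of OPS and calibeating. The upper bound rests on a construction that may be of separate interest: whenever a logistic model with bounded features beats the base rate, some *random* logistic model beats it and is *exactly* calibrated.

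It is known that the loss-minimizing logistic model can be miscalibrated. Błasiok et al. (2023) explain this through the failure of closure under post-processing. Rossellini et al. (2025) give an example for Platt scaling, along with a modification that controls a calibration error on i.i.d. data. Our lower bound covers every adaptive mixture of maps, including mixtures that give up loss on purpose. To our knowledge, the optimal tradeoff for such forecasters has not been determined before.

Committing to a map before seeing the score is called *proper* learning. Properness makes regret harder to control (Hazan et al., 2014; Foster et al., 2018), but regret $O(\sqrt T)$ remains available. We show that properness and calibration together force linear regret.

### 1.2 An illustrative example with three scores

Let $l(p,y)=-y\log p-(1-y)\log(1-p)$. We will repeatedly use
$$\log2-l(p,y)\le J(p,y):=4(y-\tfrac12)(p-\tfrac12)-(p-\tfrac12)^2,\tag{1}$$
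$$l(\sigma(b),y)-l(\sigma(b+v),y)\ge (y-\sigma(b))v-v^2/8.\tag{2}$$
The first follows from $\log(1+x)\le x-x^2/4$ on $(-1,1]$, and the second from $\sigma'\le1/4$.

Let $z=\operatorname{logit}(s)$ take the values $-1,0,1$ with probabilities $\mu,1-2\mu,\mu$. Let the corresponding probabilities of $y=1$ be $\frac12,\frac12,1$. The best constant has loss at least $\log2-\mu^2$. By (2), the base model itself gains at least $\mu/4-\mu^2$.

Now draw a Platt map independently of the data, and write its forecasts as $\frac12+u_z$. Every conditional probability is at least $\frac12$, so calibration forces all $u_z\ge0$ almost surely. Logits are affine in $z$ and $\sigma$ is concave on $[0,\infty)$, so $u_0\ge u_1/2$. By (1), the gain is at most
$$\mathbb E\,[2\mu u_1-(1-2\mu)u_0^2]\le\frac{4\mu^2}{1-2\mu}.$$
Calibration has reduced a gain of order $\mu$ to order $\mu^2$, even though the scores are correctly ordered.

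Section 2 sets up the problem, Section 3 generalizes this example, and Section 4 shows that no example is worse. Section 5 treats deterministic and multiclass scaling.

## 2. Hedged scaling

### 2.1 Scaling families and the protocol

As in GR's regret analysis, scores lie in $[0.01,0.99]$. A *scaling family* consists of the maps
$$m^\theta(s)=\sigma(\theta^\top\phi(s)),\qquad\theta\in\mathbb R^d,$$
where $\phi$ is bounded and measurable, with first coordinate equal to $1$. Platt scaling has $\phi(s)=(1,\operatorname{logit}s)$. Beta scaling (Kull et al., 2017) has $\phi(s)=(1,\log s,\log(1-s))$.

The family is a *binning* if the distinct values of $\phi$ are linearly independent. In that case it assigns an arbitrary probability in $(0,1)$ to each cell of a fixed finite partition. Neither Platt nor beta scaling is a binning.

At each time $t=1,\dots,T$, where $T\ge3$, a *hedged forecaster* proceeds as follows.

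1. It announces a distribution $Q_t$ on $\mathbb R^d$, based on the past.
2. The adversary, knowing the past and $Q_t$, chooses $s_t$ and $y_t\in\{0,1\}$.
3. A parameter $\theta_t\sim Q_t$ is drawn, the forecast is $p_t=m^{\theta_t}(s_t)$, and the data are revealed.

Point masses recover the fixed, windowed and online scaling methods that GR implement. It matters that $Q_t$ does not depend on $s_t$, since otherwise the family would impose no restriction.

### 2.2 Segue: measuring gain and calibration

Let $H$ be the binary entropy and $\bar y_T$ the average outcome. The gain is
$$G=H(\bar y_T)-\frac1T\sum_t l(p_t,y_t).$$
Fix $B\ge1$, and let $g_T$ be the largest gain of a fixed $\theta$ with $\|\theta\|_2\le B$. The regret studied by GR is $T(g_T-G)$. Under a distribution $P$, the *population gain* is $H(\mathbb EY)-\mathbb E\,l(p,Y)$, and $g(P)$ is its maximum over the ball.

Divide $[0,1]$ into $1/\epsilon$ bins of width $\epsilon$. Let $N_b$ count the forecasts in bin $b$, with average forecast $\hat p_b$ and average outcome $\hat y_b$. GR's calibration error and sharpness are
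$$\mathrm{CE}=\sum_b\frac{N_b}T|\hat y_b-\hat p_b|,\qquad \mathrm{SHP}=\sum_b\frac{N_b}T\hat y_b^2 .$$
Here the bins serve only for evaluation. Note that $\mathrm{SHP}-\bar y_T^2=\sum_b(N_b/T)(\hat y_b-\bar y_T)^2$.

We also use the smooth calibration error (Kakade and Foster, 2008),
$$\mathrm{smCE}=\sup_{w\in\mathcal W}\frac1T\sum_tw(p_t)(y_t-p_t),$$
where $\mathcal W$ is the set of $1$-Lipschitz functions from $[0,1]$ to $[-1,1]$. Replacing $w$ by its values at bin midpoints gives $\mathrm{smCE}\le\mathrm{CE}+\epsilon/2$. Lower bounds for smCE therefore apply to CE.

Throughout, $c$ and $C$ denote positive constants that depend only on $\phi$ and $B$. They may change from line to line.

## 3. Limitations of scaling without binning

**Theorem 3.1.** *Suppose the family is not a binning. There is a constant $c_0\in(0,1]$ with the following property. For all $g>0$ and $\kappa\ge1$ with $\kappa^2g\le c_0$, there is a distribution on at most $d+1$ scores such that, for i.i.d. data, $\Pr(g_T\ge g)\to1$ and every hedged forecaster satisfies, with probability at least $1-1/T$,*
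$$G\le C\Big(\kappa^2g^2+\frac{\mathrm{smCE}}\kappa+\sqrt{\tfrac{\log T}T}\Big),\tag{3}$$
$$\mathrm{SHP}-\bar y_T^2\le C\Big(\kappa^2g^2+\mathrm{CE}+\epsilon+\sqrt{\tfrac{\log T}T}\Big).\tag{4}$$
*For Platt scaling and each $g\le c_0$, a single distribution, with score probabilities $\frac14,\frac12,\frac14$, works for every $\kappa\ge1$.*

The proof is in Appendix A. It replaces the three collinear logits of Section 1.2 by a minimal linear dependence among feature vectors. The forecaster may know the distribution and may use parameters outside the ball. The last sentence of the theorem shows that rare scores are not the cause of the loss.

For small $g$, taking $\kappa=1$ shows that a calibrated forecaster has regret at least $(g-Cg^2-o(1))T$. Taking $\kappa=c/\sqrt g$ shows that a no-regret forecaster has $\mathrm{smCE}\ge c\sqrt g-o(1)$.

Unrestricted recalibration behaves very differently. Improving on Okoroafor et al. (2024), Hu et al. (2026) obtain calibration error $\epsilon$ and excess squared loss $\epsilon^2$ in $O(\epsilon^{-3})$ rounds, and prove this optimal. Their lower bound limits the speed of convergence. The obstruction in Theorem 3.1 persists as $T\to\infty$.

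## 4. Calibrating by hedging over the parameters

### 4.1 Exact calibration for a known distribution

Every nonconstant Platt map may be miscalibrated under a given distribution. Their errors can nevertheless be made to cancel.

**Proposition 4.1.** *For every scaling family there is a constant $c_*\in(0,\frac12]$ with the following property. If $g(P)>0$, there is a random parameter $\theta$, independent of $(s,Y)\sim P$ and of norm at most $C$, such that $p=m^\theta(s)$ satisfies $\mathbb E[Y\mid p]=p$ and has population gain at least $c_*\,g(P)^2$.*

The construction has two steps. Let $X$ be a small multiple of the centered logit of the best map. First, draw $\xi$ uniformly from $[-1,1]$ and set
$$U=\xi+\tfrac12(1-\xi^2)X.\tag{5}$$
This is an affine function of $X$ with random slope and intercept. Its conditional density is $\frac12(1-2uX+X^2)^{-1/2}$, half the generating function of the Legendre polynomials. In particular, its support does not depend on $X$. From this formula we show that a suitably shallow sigmoid of $U$ is underconfident at *every* forecast value.

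Second, mix in constant maps. These carry no information, so they pull the outcome frequency at each forecast value toward the base rate. We add exactly enough of each constant to remove the underconfidence.

Related devices have appeared before. Kakade and Foster (2008) perturb forecasts to obtain calibration, and Pleiss et al. (2017) mix in the base rate to preserve it.

### 4.2 Calibration against an adversary

**Theorem 4.2.** *Fix any scaling family, horizon $T$ and bin width $\epsilon$, and let $r_T=\sqrt{(1/\epsilon+\log T)/T}$. There is a hedged forecaster that, against every adversary and with probability at least $1-1/T$, satisfies*
$$\mathrm{CE}\le Cr_T,\qquad G\ge c\,(g_T)_+^2-Cr_T\log T,$$
$$\mathrm{SHP}-\bar y_T^2\ge c\,(g_T)_+^2-\epsilon-Cr_T\log T.$$
*If the family is a binning, some hedged forecaster achieves $\mathrm{CE}\le Cr_T$ and $G\ge g_T-Cr_T\log T$ with the same probability.*

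The forecaster does not need to know $g_T$. The proof combines Proposition 4.1 with approachability (Blackwell, 1956), in the exponential-weights form of Lee et al. (2022).

### 4.3 Spending a calibration budget

**Theorem 4.3.** *Fix any scaling family, a horizon $T$, and numbers $g\in(0,1]$ and $\gamma\in[g^2,\sqrt g]$. There is a hedged forecaster that, against every adversary and with probability at least $1-2/T$, satisfies $\mathrm{smCE}\le\gamma+CT^{-1/3}$ and*
$$g_T\ge g\quad\Longrightarrow\quad G\ge c\,(g\gamma)^{2/3}-CT^{-1/3}\log T .$$

To combine the bounds, call a number $a$ *attainable at $(g,\gamma)$* if there are hedged forecasters, one for each horizon, and numbers $o_T\to0$ with the following property. Against every adversary, with probability at least $1-o_T$, we have $\mathrm{smCE}\le\gamma+o_T$, and $g_T\ge g$ implies $G\ge a-o_T$. Let $G^\star(g,\gamma)$ be the supremum of the attainable numbers.

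**Corollary 4.4.** *For every scaling family that is not a binning, all $0<g\le c_0$ and all $0\le\gamma\le\sqrt g$,*
$$c\,\big(g^2+(g\gamma)^{2/3}\big)\le G^\star(g,\gamma)\le C\big(g^2+(g\gamma)^{2/3}\big).$$

Thus a budget below $g^2$ changes the answer only by a constant factor. Keeping a constant fraction of the gain requires a budget of order $\sqrt g$. Adding polynomial or spline features does not change these exponents.

## 5. Deterministic and multiclass scaling

Unrestricted forecasters can be smoothly calibrated without randomizing (Kakade and Foster, 2008), and they can calibeat at the same time (Foster and Hart, 2023). Within the Platt family, randomization is essential even for this weak notion of calibration.

**Theorem 5.1.** *Fix $\gamma>0$, and let $T$ be sufficiently large in terms of $\gamma$. If a deterministic Platt forecaster has $\mathrm{smCE}\le\gamma$ on every sequence of length $T$, then on some sequence $g_T\ge0.02$ and $G\le C\gamma$.*

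GR also suggest extending OPS to $K\ge3$ classes. Matrix scaling maps a logit vector $L$ to $\operatorname{softmax}(WL+b)$, and it includes temperature and vector scaling (Guo et al., 2017). Define hedging and gain as before, using the multiclass log-loss and entropy. Here, calibrating even one class can remove all of the gain.

**Theorem 5.2.** *For every $K\ge3$ there is a distribution on three logit vectors under which temperature scaling has population gain at least $1/(7K)$, and the following holds. On i.i.d. data, every hedged matrix scaling forecaster satisfies, with probability at least $1-2/T$,*
$$G\le\sqrt K\,\mathrm{smCE}_K^{1/4}+O_K\big((\log T/T)^{1/8}\big),$$
*where $\mathrm{smCE}_K$ is the smooth calibration error of its forecasts for class $K$.*

## 6. Summary

We asked whether OPS can be calibrated while still deploying Platt maps. Randomizing the parameters achieves this, but in the worst case it squares the gain. Among the families of Section 2.1, only binnings avoid this cost. The role of binning in GR's pipeline is therefore to preserve predictive power under calibration.

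Some questions remain. Our forecasters solve a zero-sum game in each round, and we have not addressed their running time. We have not optimized the finite-horizon terms or the dependence on $B$, which is exponential in our proof. It would also be useful to know whether top-label calibration escapes Theorem 5.2.

## Appendix A. Proofs

### Proof of Theorem 3.1

**The distribution.** Choose a minimal linearly dependent set of distinct feature vectors $\phi(s_1),\dots,\phi(s_n)$, so that $n\le d+1$. The relation $\sum_i\beta_i\phi(s_i)=0$ is unique up to scale, and every $\beta_i\neq0$. The first coordinate gives $\sum_i\beta_i=0$, and distinctness then gives $n\ge3$.

Let $I_+$ and $I_-$ index the positive and negative coefficients. After rescaling and reordering, $1,2\in I_+$ and $\sum_{I_+}\beta_i=\sum_{I_-}|\beta_i|=1$.

The achievable logit vectors $(\theta^\top\phi(s_i))_i$ are exactly those orthogonal to $\beta$. Hence some $\theta_0$ achieves $e=(\beta_2,-\beta_1,0,\dots,0)$. Define
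$$\omega=\sum_i\beta_ie_i^2>0,\quad C_0=\frac{16}{\min_i|\beta_i|},\quad\alpha=\frac1{12C_0},\quad\delta_0=\min\Big\{\frac\alpha2,\frac B{\|\theta_0\|_2}\Big\},\quad c_0=\frac{\omega\delta_0^2}6 .$$

Take any $\delta\in(0,\delta_0]$ and $\mu\in(0,\frac12]$ with $\omega\mu\delta^2=3g$. Give $s_i$ probability $\pi_i$ and set $\Pr(Y=1\mid s_i)=\frac12+h_i$, where
$$(\pi_i,h_i)=\begin{cases}(\mu\beta_i,\ \alpha+\delta e_i),&i\in I_+,\\[2pt] \big((1-\mu)|\beta_i|,\ -\frac{\alpha\mu}{1-\mu}\big),&i\in I_-.\end{cases}$$
Then $\pi_ih_i=\mu\beta_i(\alpha+\delta e_i)$ for all $i$, so $\mathbb EY=\frac12$. By (2), the parameter $\delta\theta_0$ has population gain at least $\frac78\omega\mu\delta^2>2g$. The law of large numbers gives $\Pr(g_T\ge g)\to1$.

**An inequality for every map.** Fix $\theta\in\mathbb R^d$, with logits $v_i$ and forecasts $\frac12+u_i$. Put
$$V=\sum_i\pi_iu_i^2,\qquad A=\sum_{I_-}|\beta_i||u_i|.$$
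Then $V\ge\mu\sum_i|\beta_i|u_i^2$, and Jensen's inequality gives $A^2\le2V$. We claim that
$$\mu\Big|\sum_i\beta_iu_i\Big|\le C_0V.\tag{6}$$
If some $|u_i|>\frac14$, then $|\sum_i\beta_iu_i|\le1\le C_0\sum_i|\beta_i|u_i^2$. Otherwise, expanding $v_i=2\operatorname{artanh}(2u_i)$ gives $|v_i/4-u_i|\le\frac{16}9|u_i|^3\le u_i^2$, and (6) follows from $\sum_i\beta_iv_i=0$.

Use the test $w(p)=(\frac12-p)_+$. Write $u_i^-=(-u_i)_+$ and $E=\mathbb E[w(p)(Y-p)]$. Since $-u_iu_i^-\ge0$,
$$E=\sum_i\pi_iu_i^-(h_i-u_i)\ge\frac{\alpha\mu}2\sum_{I_+}\beta_iu_i^--\alpha\mu A.$$
Combining this with $|u_i|=u_i+2u_i^-$ and (6) gives
$$\mu\sum_{I_+}\beta_i|u_i|\le C_0V+5\mu A+4E/\alpha .$$
Because $4(\alpha+\delta)C_0\le\frac12$, it follows that
$$\begin{aligned}\mathbb EJ(p,Y)&=4\alpha\mu\sum_i\beta_iu_i+4\delta\mu\sum_{I_+}\beta_ie_iu_i-V\\&\le-\frac V2+20\delta\mu A+\frac{16\delta}\alpha E\ \le\ 400\delta^2\mu^2+\frac{16\delta}\alpha E.\end{aligned}$$
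The last step uses $V\ge A^2/2$ and maximizes over $A$.

Choose $\delta=\delta_0/\kappa$. Then $\mu=3\kappa^2g/(\omega\delta_0^2)\le\frac12$, as required. For a number $\lambda\in(0,8/\kappa]$ that does not depend on $\theta$, we have shown
$$\mathbb E\big[J(p,Y)-\lambda w(p)(Y-p)\big]\le C\kappa^2g^2.\tag{7}$$

**From maps to forecasters.** The pair $(s_t,y_t)$ is independent of $\theta_t$ and the past. So (7) bounds a conditional mean in every round, and the integrand is bounded by an absolute constant. By Azuma's inequality, with probability at least $1-1/T$,
$$\bar J:=\frac1T\sum_tJ(p_t,y_t)\le C\kappa^2g^2+\frac8\kappa\,\mathrm{smCE}+C\sqrt{\tfrac{\log T}T}.$$
By (1) and $H\le\log2$, we have $G\le\bar J$. This proves (3).

For (4), let $\bar V=\frac1T\sum_t(p_t-\frac12)^2$. Then
$$\bar J=3\bar V+\frac4T\sum_t(p_t-\tfrac12)(y_t-p_t)\ge3\bar V-4\,\mathrm{smCE}.$$
Also,
$$\mathrm{SHP}-\bar y_T^2\le\sum_b\frac{N_b}T(\hat y_b-\tfrac12)^2\le2\,\mathrm{CE}+2\bar V.$$
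These two bounds and $\mathrm{smCE}\le\mathrm{CE}+\epsilon/2$ give (4).

**One distribution for Platt scaling.** Take score logits $(1,-1,0)$, so that $\beta=(\frac12,\frac12,-1)$ and $\omega=\frac14$. Choose $\mu=\frac12$ and $\delta=\sqrt{24g}\le\delta_0$. It suffices to prove (7) for each $\kappa\ge1$, with a different test.

Let $\tau=640\kappa\delta^2/\alpha$ and $w(p)=F(p-\frac12)$, where
$$F(u)=|u|-\tau\log(1+|u|/\tau).$$
This function is $1$-Lipschitz, with $0\le F(u)\le|u|$ and $F''(u)=\tau/(\tau+|u|)^2$.

Put $\Delta=|u_1-u_2|/2$. By (6), $\mathbb EJ\le\delta\Delta-V/2$. Moreover,
$$E=\frac\alpha2\Big(\frac{F(u_1)+F(u_2)}2-F(u_3)\Big)+\frac\delta8\big(F(u_1)-F(u_2)\big)-\sum_i\pi_iu_iF(u_i).$$
By (6), replacing $u_3$ by $(u_1+u_2)/2$ changes the first term by at most $V$. Since $|u_1|,|u_2|\le2\sqrt V$, we have $F''\ge\tau/(5(\tau^2+V))$ between $u_1$ and $u_2$. Hence
$$E\ge\frac{\alpha\tau\Delta^2}{20(\tau^2+V)}-\delta\Delta-2V.$$
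The AM–GM inequality now gives
$$2\delta\Delta\le\frac{\tau^2+V}4+\frac{4\delta^2\Delta^2}{\tau^2+V}\le\frac{\tau^2+V}4+\frac{E+\delta\Delta+2V}{8\kappa}.$$
Therefore $\mathbb EJ\le\tau^2/4+E/(8\kappa)$, which is (7). ∎

### Proof of Proposition 4.1

In the proofs for Section 4, we identify a score with its feature vector $x$. We allow $x$ to range over the compact closure $\mathcal X$ of the range of $\phi$. Write $\bar y=\mathbb EY$ and $b_0=\operatorname{logit}\bar y$. We first extract a one-dimensional signal.

**Lemma A.1.** *There is a constant $c_1\in(0,1]$ such that, if $g(P)>0$, then $|b_0|\le C$ and some $X=\vartheta^\top x$ with $\|\vartheta\|_2\le C$ satisfies*
$$\mathbb EX=0,\qquad|X|\le\tfrac1{10},\qquad\rho:=\mathbb E[(Y-\bar y)X]\ge c_1g(P),\qquad\mathbb EX^2\le\rho/8 .$$

*Proof.* Let $L$ be the logit of the best map in the ball, so $|L|\le M:=B\sup\|\phi\|_2$. Its loss is at least $\log(1+e^{-M})$ pointwise. Since $g(P)>0$, the entropy $H(\bar y)$ exceeds this number. Thus $|b_0|\le M'$ for a constant $M'\ge M$.

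On $[-M',M']$, the second derivative of the loss in the logit is at least $2\nu:=\sigma'(M')$. Expanding around $b_0$ gives
$$g(P)\le\operatorname{Cov}(Y,L)-\nu\operatorname{Var}(L).$$
So the covariance is at least $g(P)$ and at least $\nu\operatorname{Var}(L)$. Take $X=c_1(L-\mathbb EL)$ with $c_1=\min\{1/(20M),\nu/8\}$. ∎

**The random affine map.** Define $U$ by (5), with $\xi$ independent of the data. For fixed $X$, the map $\xi\mapsto U$ fixes $\pm1$ and has derivative $1-X\xi>0$. Direct expansion gives $(1-X\xi)^2=1-2UX+X^2$. So, given the data, $U$ has density $k(u,X)/2$ on $[-1,1]$, where
$$k(u,X)=(1-2uX+X^2)^{-1/2}\in\Big[\frac1{1+|X|},\frac1{1-|X|}\Big].$$
Since $|X|\le\frac1{10}$, we have $k\le\frac{10}9$ and $|k^3-1|\le4|X|$. Define
$$n(u)=\mathbb E\,k(u,X),\qquad r(u)=\mathbb E[(Y-\bar y)k(u,X)].$$
From $\partial_uk=Xk^3$ we obtain
$$|r'(u)-\rho|\le4\,\mathbb EX^2\le\rho/2.\tag{8}$$
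Also $\int_{-1}^1r=2\,\mathbb E(Y-\bar y)=0$. Hence $r$ has a unique zero $u_0\in(-1,1)$.

Let $v=\bar y(1-\bar y)$ and $\tau=\rho/(4v)$. Since $\rho\le\mathbb E|Y-\bar y|/10=v/5$, we have $\tau\le\frac1{20}$. Set
$$q(u)=\sigma(b_0+\tau(u-u_0)).$$
The function $\log\sigma'$ is $1$-Lipschitz and $\sigma'(b_0)=v$. So on $[-1,1]$,
$$\rho/5\le e^{-0.1}\rho/4\le q'(u)\le e^{0.1}\rho/4\le\rho/3.\tag{9}$$
By (8) and (9), for $u\ne u_0$,
$$D(u):=\frac{r(u)}{q(u)-\bar y}\in\Big[\frac32,\frac{15}2\Big].$$
In particular, $D>n$.

**Mixing in constants.** Let $Z=\frac12\int_{-1}^1D\in[\frac32,\frac{15}2]$. With probability $1/Z$, set $\tilde U=U$. Otherwise draw $\tilde U$ independently of the data, with density $(D-n)/(2(Z-1))$. Forecast $p=q(\tilde U)$.

In both cases the logit is affine in $X$, with bounded coefficients drawn independently of the data. So $p$ comes from a random map in the family with $\|\theta\|_2\le C$.

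The density of $\tilde U$ is $D/(2Z)$. The signed measure $\mathbb E[(Y-\bar y)\mathbf 1\{\tilde U\in\cdot\}]$ has density $r/(2Z)$, because the second case contributes nothing to it. Thus
$$\mathbb E[Y\mid\tilde U=u]=\bar y+r(u)/D(u)=q(u),$$
which is exact calibration. Moreover, by (8) and (9),
$$\mathbb E(p-\bar y)^2=\frac1{2Z}\int_{-1}^1r(u)(q(u)-\bar y)\,du\ge\frac1{15}\cdot\frac{\rho^2}{10}\int_{-1}^1(u-u_0)^2du\ge\frac{\rho^2}{225}.$$
The population gain of a calibrated forecast is $\mathbb E\,\mathrm{KL}(p\,\|\,\bar y)$. By Pinsker's inequality, this is at least $2\rho^2/225$. Take $c_*=c_1^2/120$. ∎

### Proof of Theorem 4.2

Let $\Theta$ be a closed ball in $\mathbb R^d$. The *dithered* forecast of $\theta\in\Theta$ is $\sigma(\theta^\top x+\zeta/T)$, where $\zeta$ is independent and uniform on $[-1,1]$. Dithering only randomizes the intercept, so a hedged forecaster can do it. We prove the standard reduction in the form that we need.

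**Lemma A.2.** *Let $\psi_1,\dots,\psi_N$ be functions of $(p,x,y)$, bounded by $1$ in absolute value on dithered forecasts. Suppose each is a measurable function of $(p,y)$ plus a continuous function of $(x,y)$. Let $\beta\ge0$, and suppose that for every $P$ on $\mathcal X\times\{0,1\}$, some distribution on $\Theta$ has dithered forecasts with $\mathbb E\psi_j\le\beta$ for all $j$. Then some hedged forecaster guarantees, with probability at least $1-1/T$,*
$$\sum_{t\le n}\psi_j(p_t,x_t,y_t)\le\beta T+2\sqrt{T\log(NT)}\qquad\text{for all }j\text{ and }n\le T.$$

*Proof.* Let $\eta=\sqrt{\log(NT)/T}$. The claim is trivial if $\eta>1$. Otherwise define
$$\Phi_n=\sum_j\exp\Big(\eta\sum_{t\le n}\big(\psi_j(p_t,x_t,y_t)-\beta\big)-n\eta^2\Big).$$
At time $t$, let $\bar\psi$ be the average of the $\psi_j$, weighted by the terms of $\Phi_{t-1}$. After averaging over $\zeta$, it is continuous in $(\theta,x,y)$, because a moving average of a bounded function is continuous.

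The minimax theorem for continuous games on compact sets now gives a distribution on $\Theta$ with $\mathbb E\bar\psi\le\beta$ for every $(x,y)$. Play it, with dithering. Since $e^z\le1+z+z^2$ for $|z|\le1$, the process $\Phi_n$ is a nonnegative supermartingale starting at $N$. By Ville's inequality, it stays below $NT$ with probability at least $1-1/T$. Taking logarithms of its terms proves the claim. ∎

**The constraints.** Let $\mathcal Q=\{1/T,\dots,1-1/T\}$. Every $a\in[0,1]$ has a nearest point $q\in\mathcal Q$, with $|a-q|\le1/T$ and
$$\mathrm{KL}(a\,\|\,q)\le\frac{(a-q)^2}{q(1-q)}\le\frac2T.\tag{10}$$
Let $\mathcal N$ be a $1/T$-net of the reference ball, of size at most $(CT)^d$. Let $\Theta$ have radius $C\log T$. We use the functions
$$w(p)(y-p),\tag{11}$$
$$l(p,y)-(1-\lambda)\,l(q,y)-\lambda\,l(\sigma(\theta^\top x),y)-\frac{\lambda^2}{4c_*}.\tag{12}$$
Here $w$ ranges over the $\pm1$-valued functions that are constant on bins, $q\in\mathcal Q$, $\theta\in\mathcal N$, and $\lambda\in\{0,1/T,\dots,1\}$. Dividing (12) by $C\log T$ makes it bounded by $1$. The number of functions satisfies $\log N\le C(1/\epsilon+\log T)$.

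**The response to $P$.** If $g(P)>0$, use Proposition 4.1. Otherwise use the constant in $\mathcal Q$ nearest to $\mathbb EY$. In both cases $|\mathbb E[Y\mid p]-p|\le1/T$, and the population gain is at least $c_*g(P)_+^2-2/T$.

The dithered forecast is a function of $p$ and independent noise. It differs from $p$ by at most $1/T$, both in value and in loss. So (11) has mean at most $2/T$.

Next, $\mathbb E\,l(q,Y)\ge H(\mathbb EY)$, and every map in the ball has expected loss at least $H(\mathbb EY)-g(P)_+$. So (12) has mean at most
$$-c_*g(P)_+^2+\lambda g(P)_+-\frac{\lambda^2}{4c_*}+\frac3T\le\frac3T .$$
Thus Lemma A.2 applies with $\beta=3/T$.

**The guarantees.** Maximizing the average of (11) over $w$ gives $\mathrm{CE}\le Cr_T$. In (12), take $q$ nearest to $\bar y_T$ and $\theta$ nearest to the best parameter in hindsight. By (10),
$$G\ge\lambda g_T-\frac{\lambda^2}{4c_*}-Cr_T\log T.$$
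Rounding $2c_*(g_T)_+$ down to the grid of $\lambda$ gives the gain bound.

Lemma A.2 also covers prefixes. We record the consequence, obtained with $\lambda=0$, for the next proof:
$$n\,\mathrm{CE}(p_{1:n})\le CTr_T,\qquad n\,G(p_{1:n})\ge-CTr_T\log T\qquad\text{for all }n\le T.\tag{13}$$

The sharpness bound is trivial unless $g_T>0$. In that case Lemma A.1, applied to the empirical distribution, gives $\bar y_T(1-\bar y_T)\ge c$. Using $\log z\le z-1$, and then replacing each forecast by its bin average, we get
$$\bar y_T(1-\bar y_T)\,G\le\frac1T\sum_t(y_t-\bar y_T)(p_t-\bar y_T)\le\mathrm{SHP}-\bar y_T^2+\mathrm{CE}+\epsilon .$$
The sharpness bound follows.

For a binning, respond to $P$ by forecasting $\mathbb E[Y\mid x]$, rounded to $\mathcal Q$, on each cell. This map has a parameter of norm at most $C\log T$. After dithering, (11) has mean at most $2/T$, and $l(p,y)-l(\sigma(\theta^\top x),y)$ has mean at most $3/T$ for every $\theta$. Use these differences in place of (12). ∎

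### Proof of Theorem 4.3

We first give a response that trades calibration error for gain.

**Lemma A.3.** *If $g(P)>0$ and $\kappa\ge1$, some random map with $\|\theta\|_2\le C$ has population gain $\Gamma$ satisfying*
$$\Gamma\ge c_*\min\{\kappa^2g(P)^2,\ g(P)\},\qquad\sup_{w\in\mathcal W}\mathbb E[w(p)(Y-p)]\le\kappa\Gamma .$$

*Proof.* Take $X$ and $\rho$ from Lemma A.1. Let $k=\min\{\kappa,\rho^{-1/2}\}\ge1$ and $\tau=k\rho$. With $\xi$ independent and uniform on $[-1,1]$, forecast
$$p=\sigma(b_0+R),\qquad R=\tau(\xi+kX).$$
The coefficients are bounded, since $\tau\le\tau k\le1$. We have $\mathbb ER=0$ and $\mathbb ER^2\le\tau^2(\frac13+\frac18)\le\tau^2/2$. By (2),
$$\Gamma\ge\tau k\rho-\tau^2/16\ge\tau^2/2=\tfrac12\min\{\kappa^2\rho^2,\rho\}.$$
This proves the first claim.

Fix $w\in\mathcal W$. The function $F(u)=w(\sigma(b_0+\tau u))$ is $(\tau/4)$-Lipschitz. Its moving average $A(z)=\mathbb EF(\xi+z)$ has derivative $\frac12(F(z+1)-F(z-1))$, which is bounded by $\tau/4$ and is $(\tau/4)$-Lipschitz. Expanding $A$ at zero gives
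$$\mathbb E[w(p)(Y-\bar y)]=\mathbb E[(Y-\bar y)A(kX)]\le\frac\tau4k\rho+\frac\tau8k^2\,\mathbb EX^2\le\frac{\tau^2}4+\frac{k\tau^2}{64}.$$
Since $|\sigma''|\le\frac1{10}$ and $\mathbb ER=0$,
$$\mathbb E[w(p)(\bar y-p)]\le|\mathbb Ep-\bar y|+\mathbb E(p-\bar y)^2\le\Big(\frac1{20}+\frac1{16}\Big)\mathbb ER^2\le\frac{\tau^2}{16}.$$
The sum of these bounds is at most $k\tau^2/2\le\kappa\Gamma$. ∎

**The first phase.** Put $\kappa=(\gamma/g^2)^{1/3}$ and $\lambda=c_*\kappa^2g/2$. Then
$$\kappa\ge1,\qquad\kappa^2g\le1,\qquad\kappa^2g^2=\gamma/\kappa=(g\gamma)^{2/3}.$$
Take a uniform $T^{-1/3}$-net of $\mathcal W$, of size $\exp(O(T^{1/3}))$. For $w$ in this net, $q\in\mathcal Q$ and $\theta\in\mathcal N$, consider
$$w(p)(y-p)/\kappa+l(p,y)-l(q,y),\tag{14}$$
$$l(p,y)-(1-\lambda)\,l(q,y)-\lambda\,l(\sigma(\theta^\top x),y)-\lambda g/2.\tag{15}$$

Respond to $P$ with Lemma A.3 if $g(P)>0$, and with the rounded constant otherwise. Rounding and dithering change the means of (14) and (15) by $O(1/T)$. Apart from this error, (14) has nonpositive mean, and (15) has mean at most $\lambda(g(P)-g/2)-\Gamma$, where $\Gamma=0$ for the constant.

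The last expression is nonpositive. This is clear if $g(P)\le g/2$. Otherwise, both $c_*\kappa^2g(P)^2$ and $c_*g(P)$ are at least $\lambda g(P)$.

Apply Lemma A.2 after dividing by $C\log T$. With probability at least $1-1/T$, every partial sum of (14) and (15) is at most $\mathcal E:=CT^{2/3}\log T$.

**The switch.** Run this forecaster until the first time $n$ at which $n\,\mathrm{smCE}(p_{1:n})\ge\gamma T$. Then start the forecaster of Theorem 4.2, with horizon $T$ and $\epsilon=1/\lceil T^{1/3}\rceil$, and use it for the remaining rounds.

Suppose no switch occurs. Then $\mathrm{smCE}<\gamma$. If $g_T\ge g$, then (15) gives
$$G\ge\lambda(g_T-g/2)-C\mathcal E/T\ge c_*\kappa^2g^2/4-C\mathcal E/T.$$

Suppose a switch occurs. The cumulative smooth error of the first phase is at most $\gamma T+1$. By (13), that of the second phase is at most $CT^{2/3}$. Cumulative smooth error is subadditive, so the calibration bound holds.

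By (14) and (10), the first phase has total gain at least $\gamma T/\kappa-C\mathcal E$. By (13), the second has total gain at least $-C\mathcal E$. Each of these is measured against the best constant for its own phase, so concavity of $H$ shows that $TG$ is at least their sum. Hence $G\ge\gamma/\kappa-C\mathcal E/T$. A union bound over the two phases completes the proof. ∎

### Proof of Corollary 4.4

For the upper bound, apply (3) with
$$\kappa=\max\{1,\sqrt{c_0}\,(\gamma/g^2)^{1/3}\}.$$
This is allowed because $\kappa^2g\le c_0$. It gives $\kappa^2g^2+\gamma/\kappa\le C(g^2+(g\gamma)^{2/3})$.

For the lower bound, use Theorem 4.3 when $\gamma\ge g^2$. When $\gamma<g^2$, the term $g^2$ dominates, and Theorem 4.2 with $\epsilon=1/\lceil T^{1/3}\rceil$ attains it. ∎

### Proof of Theorem 5.1

Let $\eta=100\gamma$, write $u=p-\frac12$, and define
$$w(p)=-\operatorname{sign}(u)\operatorname{dist}(u,\eta\mathbb Z).$$
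Then $w\in\mathcal W$, $|w|\le\eta/2$ and $u\,w(p)\le0$.

The adversary knows the current map $p(z)=\sigma(az+b)$, where $z$ is the logit of the score. It plays one of two kinds of round.

- **Attack.** If some $z\in[-0.1,0.1]$ has $|w(p(z))|=\eta/2$, it plays that $z$ and $y=\mathbf 1\{p(z)<\frac12\}$. Then $w(p)(y-p)\ge\eta/4$.
- **Signal.** Otherwise it draws $z$ uniformly from $\{-1,1\}$ and $y\sim\mathrm{Bernoulli}(\frac12+\frac z4)$. Then $\mathbb E[w(p)(y-p)]=\mathbb E[w(p)(\frac z4-u)]\ge-\eta/8$.

Let $A$ be the fraction of attack rounds. Each $o(1)$ below comes from Azuma's inequality. The estimates hold together with probability tending to one, uniformly over forecasters.

**Attacks are limited.** Calibration gives $\gamma\ge A\eta/4-(1-A)\eta/8-o(1)$. Hence $A\le0.4$ for large $T$.

**A fixed map gains.** We have $|\bar y_T-\frac12|\le0.2+o(1)$, so $|\operatorname{logit}\bar y_T|\le0.9$. In signal rounds, $\mathbb Ez=0$ and $\mathbb E[zy]=\frac14$. Thus
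$$\frac1T\sum_tz_t(y_t-\bar y_T)\ge\frac{1-A}4-\frac A{10}-o(1)\ge0.1 .$$
The map with slope $0.4$ and intercept $\operatorname{logit}\bar y_T$ lies in the unit ball. By (2), its gain is at least $0.04-0.02=0.02$.

**The forecaster does not.** Let $\Gamma_t=\max\{\log2-l(p_t,y_t),-5\}$, so that $G\le\frac1T\sum_t\Gamma_t$. In attack rounds, $\Gamma_t\le0$.

In a signal round, each of the four pairs $(z,y)$ has probability at least $\frac18$. If any of them is truncated, then $\mathbb E\Gamma_t\le-\frac58+\frac78\log2<0$.

Otherwise $|b\pm a|\le6$. The image of $[-0.1,0.1]$ under $p$ then has length at least $0.2|a|\sigma'(6)$. That length is at most $\eta$, since no attack was available. So $|a|\le C\eta$, and convexity of the loss gives
$$\mathbb E\Gamma_t\le\mathbb E[(y-\tfrac12)(az+b)]=a/4\le C\eta.$$
Therefore $G\le C\gamma+o(1)$. For large $T$, some realized sequence satisfies all of these estimates. ∎

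### Proof of Theorem 5.2

Let $z$ be uniform on $\{-1,0,1\}$. The logit vector is $L(z)=(z,-z,0,\dots,0)$, and the class probabilities are
$$\tfrac1K\big(1+\tfrac z2,\ 1-\tfrac z2,\ 1,\dots,1\big).$$
The marginal law of the class is uniform. The map $\operatorname{softmax}(L/2)$ has population gain
$$\frac1{3K}-\frac23\log\Big(1+\frac{2(\cosh\frac12-1)}K\Big)\ge\frac1{7K}.$$

Fix a matrix scaling map, with forecast vectors $p(z)$. Define
$$V=\mathbb E\big(p_K(z)-\tfrac1K\big)^2,\qquad\Delta=\max_z|Kp_K(z)-1|,$$
so that $\Delta^2\le3K^2V$. Class $K$ has probability $1/K$ at every $z$. Hence the test $w(p)=\frac1K-p$ satisfies
$$\mathbb E\big[w(p_K)(\mathbf 1\{Y=K\}-p_K)\big]=V.\tag{16}$$

The forecast logits are affine in $z$. So $p_j(0)=\sqrt{p_j(1)p_j(-1)}/Z$ for every class $j$, where $Z=\sum_j\sqrt{p_j(1)p_j(-1)}$. If $\Delta\le1$, taking $j=K$ gives
$$Z^2\ge\Big(\frac{1-\Delta}{1+\Delta}\Big)^2\ge1-4\Delta.$$
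The bound $Z^2\ge1-4\Delta$ is trivial if $\Delta>1$. By Cauchy–Schwarz,
$$\|p(1)-p(-1)\|_1\le2\sqrt{1-Z^2}\le4\sqrt\Delta .$$
Consequently,
$$\mathbb E[Kp_Y-1]=\mathbb E\big[\tfrac z2(p_1(z)-p_2(z))\big]\le\tfrac16\|p(1)-p(-1)\|_1\le\tfrac23(3K^2V)^{1/4}\le\sqrt K\,V^{1/4}.\tag{17}$$

Let $V_t$ be the value of $V$ for the map drawn at time $t$. The entropy is at most $\log K$ and $\log x\le x-1$, so $G\le\frac1T\sum_t(Kp_{t,y_t}-1)$. Apply Azuma's inequality to (16) and (17), and then Jensen's inequality. With probability at least $1-2/T$,
$$\frac1T\sum_tV_t\le\mathrm{smCE}_K+O\Big(\sqrt{\tfrac{\log T}T}\Big),\qquad G\le\sqrt K\Big(\frac1T\sum_tV_t\Big)^{1/4}+O_K\Big(\sqrt{\tfrac{\log T}T}\Big).$$
Substituting the first bound into the second proves the theorem. ∎
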